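# Know How Far to Jump: Tight Bounds for Persistence in Stream Buffers of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Persistence problem of Georgiou, Karakostas, Kranakis and Krizanc, a processor derives value from items that pass through a buffer, and it sees only the location it occupies. They analyzed two locations and left open larger buffers, local jumps and location-dependent payoffs. We study these three extensions together. The buffer has $k$ locations, the processor moves at most $s<k$ locations per step, and processing an item reveals its payoffs at all locations. The benchmark is an offline processor with the same jump length.

We determine the optimal randomized competitive ratio up to absolute constants, for all $k$ and $s$ and for three kinds of input. For independent items with known distributions it is $\Theta(\log(s+1)/\log k)$. For long iid streams with a known distribution it is $\Theta(\log\log k/\log k)$ when $s=1$, where a single threshold attains it, and $\Theta(1)$ when $s\ge2$. For arbitrary streams fixed in advance it is exactly $1/k$ when $s=1$, and $\Theta(\log s/\log k)$ when $s\ge2$. The analysis also gives a tight $\Theta(1/\log N)$ prophet inequality for selecting a weighted increasing subsequence from a known permutation of length $N$.

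## 1 Introduction

Picture an inspection arm on a rail beside a conveyor that carries parts through $k$ stations. The benefit of inspecting a part depends on the station: one part is best examined after heating, another after drilling. The arm learns this from the part's tag, which it can read only when directly above the part. If the arm is no faster than the conveyor, it can accompany a part but can never catch up with one it has left. A faster arm can read tags at the entrance and then chase the promising parts, but new parts enter unread while it is away. How much does the arm lose by not knowing the stream, and how much does speed help?

For two stations and station-independent benefits, this is the Persistence problem introduced by Georgiou, Karakostas, Kranakis and Krizanc [9]. They showed that a threshold at the median earns asymptotically at least $2/3$ of the offline optimum on random permutations and uniform iid streams. They asked about longer buffers, about a *local jump* model in which the processor moves only to nearby locations, and about payoffs that vary with the location.

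With two locations, the offline optimum simply takes the better item at each step. With local jumps it is a heaviest path through space and time, and it can combine payoffs of many different magnitudes. We determine, up to constant factors, how large an advantage this is.

**Related Work:** We know of no published analysis of Persistence beyond two locations. Offline collection of moving objects is studied in [1].

For independent inputs our results are prophet inequalities [12]. For $N$ elements under an arbitrary downward-closed constraint, Rubinstein [13] obtained ratio $\Omega(1/\log^2N)$. Rubinstein and Singla [14] showed that the second logarithm, which comes from weights of different magnitudes, is essentially unavoidable. Zhang [16] sharpened their impossibility bound to $O(\log\log N/\log^2N)$. The general theory therefore cannot give the single logarithm that we need. It also does not cover the correlated payoffs of a single item. Cristi and Oren [5] treat paths in directed acyclic graphs, with a guarantee inversely proportional to the width of the graph.

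For increasing subsequences of iid points with unit weights, Samuels and Steele [15] showed that online selection loses only a constant factor. For general permutations with independent weights, the example of Babaioff, Immorlica and Kleinberg [3] limits the ratio to $O(\log\log N/\log N)$. We show that the correct order is $1/\log N$.

We borrow several ideas. Our hard permutation encodes the recursive diamond graph, known from online Steiner trees [10]. Choosing one scale at random is the classify-and-select method [2]. Marking candidates sparsely and discarding conflicts is standard in contention resolution [7]. Bounding a heaviest path one scale at a time is familiar from last passage percolation [8]. We improve on that bound with a discrete form of the principle that Lipschitz functions are nearly linear at most scales [6, 11].

### 1.1 High Level Summary of the Results & Outline

The table gives the optimal competitive ratios for location-dependent payoffs. Distributions are known to the algorithm, and the iid column concerns long streams.

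| Jump length | iid | independent | arbitrary |
|---|---|---|---|
| $s=1$ | $\Theta\left(\frac{\log\log k}{\log k}\right)$ | $\Theta\left(\frac1{\log k}\right)$ | $\frac1k$ |
| $2\le s<k$ | $\Theta(1)$ | $\Theta\left(\frac{\log s}{\log k}\right)$ | $\Theta\left(\frac{\log s}{\log k}\right)$ |

For a processor that moves at the speed of the stream, independence reduces the loss exponentially. For a faster processor, independence gains only a constant factor, whereas identical distributions remove the dependence on $k$.

Section 2 defines the model, treats arbitrary streams and states the remaining results. Section 3 treats independent streams, and Section 4 treats iid streams. Two technical lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Model & Problem Definition

The buffer has locations $L_0,\dots,L_{k-1}$, and the *jump length* is an integer $s$ with $1\le s<k$. Each item $i\in\{1,\dots,n\}$ has a *profile* $v_i=(v_i(0),\dots,v_i(k-1))$ of nonnegative payoffs. We put $v_i=0$ for all other indices. For a set $I$ of locations we write $v_i(I)=\sum_{j\in I}v_i(j)$.

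1. Item $i$ arrives at time $i$ and occupies $L_j$ at time $i+j$.
2. A *schedule* is a sequence of locations $x_1=0,x_2,\dots$ with $|x_{t+1}-x_t|\le s$.
3. At time $t$ the processor *processes* item $i_t=t-x_t$ and earns $v_{i_t}(x_t)$.
4. An online processor learns the profile of each item it processes, and observes nothing else.

Let $OPT$ be the largest total payoff of a schedule, and let $ALG$ be the payoff of an online algorithm, which may be randomized. We define three optimal competitive ratios, each as the supremum of the values $\rho$ that can always be guaranteed.

- $\rho_{\rm arb}(k,s)$: the stream is unknown and fixed in advance, and $\mathbb E[ALG]\ge\rho\, OPT$.
- $\rho_{\rm ind}(k,s)$: the profiles are independent with known distributions, and $\mathbb E[ALG]\ge\rho\,\mathbb E[OPT]$.
- $\rho_{\rm iid}(k,s)$: the profiles are iid with a fixed known distribution, and $\liminf_{n\to\infty}\mathbb E[ALG]/\mathbb E[OPT]\ge\rho$.

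The algorithm knows $n$. Random payoffs have finite means and are not all identically zero. The payoffs within one profile may be correlated arbitrarily. Clearly $\rho_{\rm arb}\le\rho_{\rm ind}\le\rho_{\rm iid}\le1$.

The setting of [9] is $k=2$, $s=1$ and $v_i(0)=v_i(1)$. That paper also requires constant memory. We do not, and among our algorithms we claim constant memory only for Threshold. Implicit constants are absolute unless stated otherwise.

### 2.2 On Strategies with Local Jumps

**Observation 1.** *Along any schedule, $y_t=x_t+st$ is nondecreasing, and $i_t=(s+1)t-y_t$. If $s=1$, then $i_t$ is nondecreasing too, and each step towards $L_0$ increases it by $2$.*

As in [9], *Naive* is the algorithm that stays at $L_0$. The threshold algorithm of [9] extends to any interval $I$ of locations.

> **Threshold$(I,\theta)$.** Go to the first location of $I$. On processing a new item $i$ there:
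>
> 1. If $v_i(I)>\theta$, follow the item to the last location of $I$ and walk back.
> 2. Otherwise, stay.

For $s\ge2$ the processor can also read several items at $L_0$ and then overtake them. Let $p\ge1$ be an integer and let $\ell=\lceil p/2\rceil$. A *zone with travel time $p$* is an interval of locations $\Lambda\subseteq[p+\ell-1,\,sp]$.

For each positive multiple $u$ of $\ell$, the zone has a *trip* with departure time $u$. Its *slot* is the time interval $[u+p,\,u+p+\ell-1]$, and its *span* is $[u,\,u+5\ell)$. Its *items* are the indices $t-x$ with $t$ in the slot and $x\in\Lambda$. Its *value* $Y$ is the largest payoff of a path of jump length $s$ inside $\Lambda$ during the slot.

**Observation 2.**

(a) *All items of a trip have arrived by its departure time.*

(b) *A processor at $L_0$ at the departure time can execute any such path and return to $L_0$ within the span.*

(c) *The slots of a zone cover all times at which an item is in the zone. During a slot, any schedule earns at most $Y$ inside the zone.*

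*Proof.* Part (a) holds because $x\ge p+\ell-1$. For (b), travel takes at most $p$ steps each way, and $2p+\ell-1<5\ell$. For (c), no item enters the zone before time $p+\ell$, which is when the first slot begins. Moreover, replacing each location of a schedule by the nearest location of $\Lambda$ preserves the jump bound. ∎

### 2.3 General Input Streams

**Theorem 1.** *We have $\rho_{\rm arb}(k,1)=1/k$. For $2\le s<k$ we have $\rho_{\rm arb}(k,s)=\Theta(\log s/\log k)$.*

*Proof.* Let $s=1$. Choose $j$ uniformly at random, follow item $1$ to $L_j$, and stay there. The expected payoff is $\frac1k\sum_{i,j}v_i(j)\ge OPT/k$.

For the converse, run any algorithm on the stream $v_i(j)=M^i$. Some item $\tau$ is processed at most $1+k/n$ times in expectation. Replace all later items by zeros. By Observation 1 the processor cannot return to $\tau$ after seeing a later item, so this count does not change. On the new stream,
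$$\mathbb E[ALG]\le(1+k/n)M^\tau+(n+k)M^{\tau-1},\qquad OPT\ge kM^\tau .$$
Let $M\to\infty$ and then $n\to\infty$.

Now let $s\ge2$. Put $p_0=0$, $p_1=1$ and $p_{g+1}=\lceil 2sp_g/3\rceil$ for $g\ge1$. Let $\Lambda_g$ consist of the locations in $(sp_{g-1},sp_g]$. This is a zone with travel time $p_g$, because
$$p_g+\lceil p_g/2\rceil-1\le(3p_g-1)/2\le sp_{g-1}+1 .$$
Since $2s/3\ge s^{1/3}$, the locations other than $L_0$ form $G=O(\log k/\log s)$ zones.

The algorithm chooses uniformly among Naive and the $G$ zones. Given a zone, it keeps every fifth trip, with a uniformly random offset, so that the kept spans are disjoint. It makes each kept trip independently with probability $1/2$, and otherwise waits at $L_0$. On a trip it takes the best path for the items it has processed at $L_0$, treating the others as zero.

An item of a kept trip can be missed at $L_0$ because of at most one kept trip, and that trip is an earlier one. So, given that a trip is made, each of its items is known with probability at least $1/2$. Each trip of the chosen zone therefore contributes at least $Y/20$ in expectation. By Observation 2(c) the ratio is at least $1/(20(G+1))$. The matching upper bound follows from Theorem 2 below. ∎

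### 2.4 Competitive Analysis for Random Input Streams: Statement of the Results

**Theorem 2.** *For independent streams with known distributions and all $1\le s<k$,*
$$\rho_{\rm ind}(k,s)=\Theta\left(\frac{\log(s+1)}{\log k}\right).$$

**Theorem 3.** *For iid streams with a known distribution, as $n\to\infty$:*

(a) *$\rho_{\rm iid}(k,1)=\Theta(\log\log k/\log k)$ for $k\ge3$, and Threshold$(I,\theta)$ attains this order for suitable $I$ and $\theta$.*

(b) *$\rho_{\rm iid}(k,s)=\Theta(1)$ for $2\le s<k$.*

The proof of Theorem 2 also settles a problem that involves no buffer.

**Theorem 4.** *Let the entries of a known permutation of length $N\ge2$ have independent nonnegative weights with known distributions. The weights are revealed from left to right, and an increasing subsequence must be selected online and irrevocably. The optimal worst-case ratio to the expected weight of the heaviest increasing subsequence is $\Theta(1/\log N)$.*

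We use the following standard estimate twice. Its proof is in Appendix A.

**Lemma 1.** *Let each of $S_1,\dots,S_K$ be a sum of independent random variables with values in $[0,b]$. The sums may depend on one another. Then $\mathbb E\max_j\,(S_j-2\,\mathbb E S_j)\le b\ln K$.*

## 3 Independent Input Streams

We first solve a problem about monotone paths in a grid, and then transfer the bounds to the buffer.

### 3.1 Performance of Offline and Online Algorithms for Monotone Paths

A grid has columns $c=1,\dots,m$ and heights $h=1,\dots,H$, with random weights $w_c(h)\ge0$ of finite mean. Different columns are independent. Write $w_c[h,h']=w_c(h)+\dots+w_c(h')$.

A *monotone path* $1=h_0\le h_1\le\dots\le h_m\le H$ earns $\sum_c w_c[h_{c-1},h_c]$. An online player chooses $h_c$ after seeing column $c$. The optimal online values satisfy $V(m,h)=0$ and
$$V(c-1,h)=\mathbb E\max_{h'\ge h}\big(w_c[h,h']+V(c,h')\big).$$
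The function $V$ is nonincreasing in both arguments. Put $V_0=V(0,1)$.

**Theorem 5.** *The heaviest monotone path has expected weight at most $(14+12\ln(mH))\,V_0$.*

The idea is to use $V$ as a clock that runs down along the offline path. A gain of size $g$ would have been valuable to an online player who had stopped climbing at any time during the preceding $g/2$ units of this clock. Counting such opportunities handles all magnitudes with a single union bound.

*Proof.* If $V_0=0$, all weights vanish almost surely, so assume $V_0>0$. Define
$$U_c(h)=\max_{h'\ge h}\big(w_c[h,h']+V(c,h')\big)-V(c,h)\ \ge 0 .$$
This variable depends only on column $c$, and $\mathbb E\,U_c(h)=V(c-1,h)-V(c,h)$.

For $0\le a<m$ and a height $h$, put $\delta_c=V(a,h)-V(c,h)$ and
$$C(a,h)=\#\{c>a:\ U_c(h)\ge\max(\delta_c,\,V_0/m)\}.$$
This is a sum of independent indicators. By Markov's inequality,
$$\mathbb E\,C(a,h)\le\sum_{c>a}\frac{\delta_c-\delta_{c-1}}{\max(\delta_c,V_0/m)}\le\int_0^{V_0}\frac{d\delta}{\max(\delta,V_0/m)}=1+\ln m .$$
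By Lemma 1, the maximum $C^*=\max_{a,h}C(a,h)$ satisfies
$$\mathbb E\,C^*\le 2+3\ln(mH). \tag{1}$$

Consider the heaviest path. Write $g_c=w_c[h_{c-1},h_c]$ and $z_c=V(c,h_c)$, so that $V_0=z_0\ge\dots\ge z_m=0$. For $a<c$ we have $z_c\le V(c,h_a)\le z_a$. Taking $h'=h_c$ in the definition of $U_c(h_a)$, we get
$$U_c(h_a)\ge g_c-(z_a-z_c),\qquad V(a,h_a)-V(c,h_a)\le z_a-z_c. \tag{2}$$
We split the gains into three groups.

*Gains $g_c\le 2V_0/m$.* These total at most $2V_0$.

*Gains $g_c>2V_0$.* By (2) with $a=0$, each is at most $2U_c(1)$. Their expected total is therefore at most $2V_0$.

*The remaining gains.* To each assign the possibly empty interval
$$J_c=(z_{c-1},\ z_c+g_c/2]\ \subseteq\ (0,2V_0].$$
Fix $x\in(0,2V_0]$, and let $a$ be the least index with $z_a<x$. If $x\in J_c$, then $a<c$ and $z_a-z_c<g_c/2$. By (2),
$$U_c(h_a)>g_c/2>\max\big(V(a,h_a)-V(c,h_a),\,V_0/m\big),$$
so $c$ is counted in $C(a,h_a)$. Thus no point lies in more than $C^*$ intervals, and their total length is at most $2V_0C^*$.

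Since $|J_c|\ge g_c/2-(z_{c-1}-z_c)$, the remaining gains total at most $2V_0+4V_0C^*$. Adding the three groups and using (1) proves the theorem. ∎

Next we construct an instance on which the logarithm is necessary.

**Definition 1 (diamond instance of order $r$).** The elements are the $4^r$ words of length $r$ over $\{1,2,3,4\}$. Let $\alpha(f)$ be the lexicographic rank of a word $f$ under the order $1<2<3<4$, and let $\beta(f)$ be its rank under $3<4<1<2$. Ranks start at $1$, and words are revealed in the order $\alpha$.

Two words are *compatible* if $\alpha$ and $\beta$ order them in the same way. Equivalently, the letters at their first difference are $\{1,2\}$ or $\{3,4\}$. A *chain* is a set of pairwise compatible words.

A word of the form $u2z$, where $u$ is any prefix and $z\in\{3,4\}^j$ with $j\ge0$, is *loaded*. This form is unique. Such a word has weight $2^j$ with probability $2^{-j}$, and weight $0$ otherwise. All other words have weight $0$, and the weights are independent.

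**Theorem 6.** *Let $Z$ be the weight of the heaviest chain in the diamond instance of order $r$, and let $P_r=\mathbb E Z$.*

(a) *$P_r\ge r2^r/6$.*

(b) *Every online rule that selects a chain earns at most $2^{r+1}$ in expectation.*

(c) *$\operatorname{Var}Z\le 2^rP_r$.*

*Proof.* (a) Consider the words with a given prefix of length $l$, and ignore the weight of any loaded word whose distinguished letter $2$ lies within that prefix. What remains is an instance of order $r-l$, which we call the *copy* at that prefix.

Let $r\ge1$, and take the best chain of the copy at $1$. Let $q$ be the probability that some word $2z$ with $z\in\{3,4\}^{r-1}$ has positive weight. Then $q\ge1-1/e\ge1/2$.

If there is no such word, add the best chain of the copy at $2$. Otherwise add the first such word $2z_1\dots z_{r-1}$, and for each $l=1,\dots,r-1$ add the best chain of the copy at $2z_1\dots z_{l-1}\bar z_l$, where $\bar3=4$ and $\bar4=3$. In both cases the union is a chain. The copies are independent of the weights of the words $2z$, so
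$$P_r\ge P_{r-1}+(1-q)P_{r-1}+q\Big(2^{r-1}+\sum_{j=0}^{r-2}P_j\Big).$$
Since $\sum_{j=0}^{r-2}j2^j\ge(r-3)2^{r-1}$, induction gives
$$P_r\ge\frac{2^{r-1}}6\,(2r-2+4q)\ge\frac{r2^r}6 .$$

(b) The *depth* of a word is the binary number obtained by replacing the letters $1,3$ by $0$ and the letters $2,4$ by $1$. Depths lie in $[0,2^r)$ and increase strictly along a chain. In particular, a chain has at most $2^r$ words.

Call a loaded word $f=u2z$ *exposed* if, just before it is revealed, it is compatible with all selected words and some selected word $e$ begins with $u$. In that case $e$ begins with $u1$ or $u2$.

We claim that the exposed words form a chain. Let $f$ be exposed, and let $f'$ be a later word incompatible with $f$. At their first difference, $f$ has a letter in $\{1,2\}$ and $f'$ has a letter in $\{3,4\}$. This position is at most $|u|+1$. Hence $f'$ is also incompatible with $e$, and so $f'$ is not exposed. This proves the claim.

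Exposure is decided before the weight is revealed, and each loaded word has mean $1$. The exposed words therefore have expected total weight at most $2^r$.

Now let $f=u2z$ be selected but not exposed. Every previously selected word first differs from $f$ within $u$, so its depth is below that of every word beginning with $u$. The depth of $f$ thus exceeds that of the previously selected word by at least $2^{|z|}$. If $f$ is the first selected word, its depth is at least $2^{|z|}$. Since $f$ weighs at most $2^{|z|}$, these words have total weight at most $2^r$.

(c) The Efron–Stein inequality [4, Theorem 3.1] says that a square-integrable function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_f\mathbb E(Z-Z_f)^2$, whenever each $Z_f$ is a function of the variables other than the $f$-th. Let $Z_f$ be the optimum with the weight of $f$ set to zero. Then $Z-Z_f$ vanishes off a fixed heaviest chain, and on that chain it lies between $0$ and the weight of $f$. All weights are at most $2^r$, so $\sum_f(Z-Z_f)^2\le2^rZ$. ∎

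*Proof (of Theorem 4).* Given a permutation $\pi$, place the weight of entry $c$ in column $c$ at height $\pi(c)$. The entries collected by a monotone path form an increasing subsequence, and every increasing subsequence is collected by some path. Theorem 5 gives ratio $\Omega(1/\log N)$.

Conversely, chains are the increasing subsequences of the permutation $\beta\circ\alpha^{-1}$. Take $r=\lfloor\log_4N\rfloor$ and pad with entries of weight zero. For $r\ge1$, Theorem 6 bounds the ratio by $12/r$. ∎

### 3.2 Competitive Analysis for Independent Streams

*Proof (of Theorem 2, the algorithm).* For $s\ge2$, use the algorithm of Theorem 1. So let $s=1$.

For $b\ge0$ and $e\in\{0,1\}$, form a *group* whose $c$-th item is $2kb+2c-e$, for $c=1,\dots,k$. Build a grid with $m=k$ and $H=2k$ in which the payoff of the $c$-th item at $L_j$ sits in column $c$ at height $j+c$. All other weights are zero.

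By Observation 1, a schedule makes at most $c'-c$ steps towards $L_0$ between the $c$-th and $c'$-th items of the group. The heights it visits are therefore nondecreasing, and its payoff from the group is at most the weight of the heaviest monotone path.

Conversely, a processor that meets the first item of the group at $L_0$ can imitate the online grid player. On meeting the $c$-th item it learns column $c$ and computes $h_c$. It follows the item to the location $j_c$ in $[0,k-1]$ nearest to $h_c-c$. If $j_c\ge1$, it then takes one step towards $L_0$, and otherwise it waits two steps. Either way it meets the next item of the group at location $\max(j_c-1,0)$.

This location is at most $j_{c+1}$ and at most $\max(h_c-c-1,0)$. Hence the procedure is feasible and collects all of $w_{c+1}[h_c,h_{c+1}]$.

Divide the groups into four families according to $e$ and the parity of $b$. Consecutive groups of a family are more than $2k$ indices apart, and returning to $L_0$ advances the index by at most $2k-2$. So the processor can serve every group of one family. Choosing the family at random and applying Theorem 5 gives
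$$\rho_{\rm ind}(k,1)\ge\frac1{4\,(14+12\ln(2k^2))}.\qquad∎$$

For the converse, one diamond instance is not enough, since a fast processor could read all of it at $L_0$ in advance. We place several instances along a narrow corridor that runs towards $L_0$ at full speed. Once the processor has entered the corridor, reading ahead forfeits everything that remains.

*Proof (of Theorem 2, the impossibility bound).* Let $r$ be the largest integer with $(s+2)^{6r}\le k$. If $r=0$, then $\log(s+1)/\log k=\Omega(1)$ and there is nothing to prove. Otherwise we show that $\rho_{\rm ind}(k,s)\le16/r$.

Put $N=4^r$, $B=rN$ and $A_g=N(s+2)^{r-g+1}$. Take independent diamond instances $g=1,\dots,r$, each of order $r$. For a word $f$ of instance $g$, set
$$a=B\,(A_g-\alpha(f)),\qquad b=(g-1)N+\beta(f).$$
The weight of $f$ becomes the payoff of item $-(s+1)a$ at location $b+sa$. We call this item, and this item-location pair, *marked*. All other payoffs are zero. We use negative indices and times for convenience; a common shift makes them positive.

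All marked locations are at most $sBA_1=sr16^r(s+2)^r<(s+2)^{6r}$, so they fit in the buffer. A marked pair occurs at time $b-a$ and has $y=(s+1)b$, where $y$ is the quantity of Observation 1. We record two facts.

(i) Marked items arrive in the lexicographic order of $(g,\alpha(f))$, and their indices are at least $(s+1)B$ apart.

(ii) Every marked pair of instance $g$ occurs before any item of a later instance arrives.

Both follow from $A_g-N\ge(s+1)A_{g+1}$. For (ii), a pair of instance $g$ occurs by time $B-(s+1)BA_{g+1}$, and the later items arrive no earlier than $(s+1)B-(s+1)BA_{g+1}$.

*Offline payoff.* Concatenate the heaviest chains of the $r$ instances. From one marked pair to the next, $a$ decreases by some $\Delta_a>0$ and $b$ increases by some $\Delta_b>0$. The time advances by $\Delta_a+\Delta_b$, and the location changes by at most $s\Delta_a+\Delta_b$. So one schedule visits all these pairs, and $\mathbb E[OPT]\ge rP_r$.

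*Online payoff.* Suppose that the processor visits a marked pair, and let $g^*$ be the instance of the first one. From then on $y_t\ge s+1$. Once $y_t>(s+1)B$, nothing more can be earned, so we end the run at that point.

In between, the formula $i_t=(s+1)t-y_t$ shows that the index never falls more than $(s+1)(B-1)$ below an earlier value. By (i), after processing an item at or beyond some marked item, the processor never returns to an earlier marked item. Since $y_t$ is also nondecreasing, the pairs visited in any one instance form a chain. In particular, instance $g^*$ yields at most $\max_gZ_g$, where $Z_g$ is the optimum of instance $g$. Earlier instances yield nothing.

Now fix $g$. By (ii), the event $g^*<g$ is decided before any item of instance $g$ arrives. On this event, whether the processor visits the pair of a word $f$ is decided before it learns any later weight of that instance. Treating the other instances as private randomness, we obtain an online rule that selects a chain in instance $g$. By Theorem 6(b), the expected payoff from instance $g$ on this event is at most $2^{r+1}$.

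Finally, $\mathbb E\max_gZ_g\le P_r+(\sum_g\operatorname{Var}Z_g)^{1/2}$. Parts (a) and (c) of Theorem 6 give
$$\mathbb E[ALG]\le P_r+\sqrt{r2^rP_r}+r2^{r+1}\le(13+\sqrt6)\,P_r\le16P_r .\qquad∎$$

## 4 Random iid Input Streams

In this section $v$ denotes a profile drawn from the common distribution.

### 4.1 Performance of Offline and Threshold Algorithms for Unit Jumps

Let $s=1$. Let $\lambda$ be the supremum, over all $I$ and $\theta$, of the long-run expected payoff per step of Threshold$(I,\theta)$. Then $0<\lambda<\infty$.

**Lemma 2.** *If an interval $I$ has at most $d$ locations, then $\mathbb E\big[v(I)\,\mathbf 1\{v(I)>4\lambda d\}\big]\le2\lambda$.*

*Proof.* Call this expectation $\mu$, and let $\pi=\mathbb P[v(I)>4\lambda d]\le\mu/(4\lambda d)$. The run of Threshold$(I,4\lambda d)$ splits into iid cycles, each beginning with a new item at the first location of $I$. A cycle has expected payoff at least $\mu$ and expected length at most $1+2d\pi$. By the renewal-reward theorem, $\mu\le\lambda(1+2d\pi)\le\lambda+\mu/2$. ∎

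Treating each dyadic range of payoffs separately would lose a factor $\log k$. To do better, we treat many ranges at once wherever the offline schedule is nearly straight.

Fix integers $M\ge2$ and $L\ge1$, and a multiple $T$ of $M^{L+2}$. Put $x_0=0$. At *level* $l\in\{1,\dots,L\}$, let $d=M^l$ and cut the time interval $[0,T]$ into *windows* of length $dM^2$. A window is *straight* if $x_t$ stays within $2d$ of the linear function that agrees with it at the two ends of the window. Otherwise the window is *bent*. Let $T_l$ be the total length of the bent windows at level $l$. The next lemma is proved in Appendix B.

**Lemma 3.** *Every schedule of jump length $1$ satisfies $\sum_{l=1}^LT_l\le2M^4T$.*

**Theorem 7.** *For $s=1$ and $k\ge3$, every iid stream satisfies*
$$\limsup_{n\to\infty}\frac{\mathbb E[OPT]}n=O\left(\frac{\log k}{\log\log k}\right)\lambda .$$

*Proof.* Take $M=\lceil(\log_2k)^{1/7}\rceil$ and $L=\lfloor\log_Mk\rfloor$. Let $T$ be the least multiple of $M^{L+2}$ that is at least $n+k$. Suppose the optimal schedule spends $n_i$ steps on item $i$ and earns $g_i$ from it. By Observation 1, these steps are at consecutive locations.

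Items with $g_i\le8\lambda Mn_i$ contribute at most $8\lambda MT$. Items with $g_i>4\lambda k$ contribute at most $2\lambda n$ in expectation, by Lemma 2 applied to the whole buffer. Every other item has a level $l\in\{1,\dots,L\}$ such that, with $d=M^l$,
$$8\lambda d<g_i\le8\lambda dM,\qquad n_i<\frac{g_i}{8\lambda M}\le d. \tag{3}$$

Fix a level. For $a\ge0$, let $I_a$ consist of the locations in $[ad,(a+2)d)$, and put
$$W(i,a)=\min\big(v_i(I_a),\,8\lambda dM\big)\,\mathbf 1\{v_i(I_a)>8\lambda d\}.$$
Lemma 2 gives $\mathbb E\,W(i,a)\le2\lambda$. If an item of this level is first met at location $x$, then (3) gives $g_i\le W(i,\lfloor x/d\rfloor)$.

Say that at time $t$ a schedule visits the *box* $(\lfloor i_t/d\rfloor,\lfloor x_t/d\rfloor)$. The *code* of a schedule lists $\lfloor x_t/d\rfloor$ at the ends of all windows, and records which windows are bent. Consecutive listed values differ by at most $M^2$, so there are at most $(4M^2+2)^{T/(dM^2)}$ codes. For a code $\kappa$, let $\mathcal B_\kappa$ be the set of all boxes visited up to time $T$ by schedules with that code.

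In a straight window, all these schedules stay within $3d$ of one line, whose slope is at most $1$ in absolute value. Together they visit $O(1)$ boxes in any $d$ consecutive steps, and hence $O(M^2)$ boxes in the window. In a bent window, their locations and indices range over intervals of length $O(dM^2)$, which gives $O(M^4)$ boxes. Therefore
$$d\,|\mathcal B_\kappa|=O(T+M^2T_l). \tag{4}$$

Define
$$S_\kappa=\sum_{i=1}^n\max\{W(i,a):(\lfloor i/d\rfloor,a)\in\mathcal B_\kappa\},$$
where an empty maximum is $0$. For fixed $\kappa$ the terms are independent and lie in $[0,8\lambda dM]$, and $\mathbb E S_\kappa\le2\lambda d\,|\mathcal B_\kappa|$. By Lemma 1, the variable $R_l=\max_\kappa(S_\kappa-2\,\mathbb E S_\kappa)$ satisfies
$$\mathbb E R_l\le8\lambda dM\cdot\frac{T}{dM^2}\,\ln(4M^2+2)=O(\lambda T).$$

The items of level $l$ contribute at most $S_\kappa$, where $\kappa$ is the code of the optimal schedule. By (4), this is at most $R_l+O(\lambda T+\lambda M^2T_l)$. Summing over the levels and applying Lemma 3, we obtain
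$$\mathbb E[OPT]=O\big(\lambda T\,(M+L+M^6)\big).$$
Our choice of $M$ makes $M+L+M^6=O(\log k/\log\log k)$, and $T/n\to1$. ∎

### 4.2 Competitive Analysis for iid Streams

*Proof (of Theorem 3(a)).* Some Threshold algorithm earns at least $\lambda/2$ per step, so Theorem 7 gives the guarantee.

For the converse we may assume that $k$ is large. Let $G$ be the largest integer with $(10G)^G\le k-1$, so that $G=\Theta(\log k/\log\log k)$, and put $M=10G$. For $j=1,\dots,G$, *lane* $j$ is the location $M^G-M^j$. Independently for each item and each lane $j$, there is a *prize* of payoff $M^{j+1}$ with probability $M^{-j-1}$. All other payoffs are zero.

An offline processor waits at location $M^G$. Fetching a prize that occurs in lane $j$ at time $t$ occupies the time interval $[t-M^j,t+M^j]$. It fetches a prize unless this interval meets the interval of another prize in a lane $j'\ge j$. The fetched prizes have disjoint intervals. A given prize is discarded with probability at most
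$$\sum_{j'\ge j}(4M^{j'}+1)M^{-j'-1}\le5G/M=1/2 .$$
Each item has mean payoff $1$ in each lane, so $\mathbb E[OPT]\ge G\,(n-O(k))/2$.

An online processor first meets an item at a location chosen without knowledge of its profile. The first lane at or after that location therefore yields at most $1$ in expectation. To collect a prize from the same item in a further lane $j$, the processor must follow the item from lane $j+1$ to lane $j$. This takes $M^{j+1}-M^j$ steps, which is at least half the prize. Hence $\mathbb E[ALG]\le n+2(n+k)$, and $\rho_{\rm iid}(k,1)\le6/G$. ∎

For $s\ge2$, the algorithm of Theorem 1 uses only one zone. On iid streams we can use all zones at once.

*Proof (of Theorem 3(b)).* Put $p_0=0$, $p_1=1$, $p_{g+1}=\lceil8p_g/7\rceil$ for $g\ge1$, and $\ell_g=\lceil p_g/2\rceil$. Let $\Lambda_g$ consist of the locations in $(sp_{g-1},sp_g]$. Writing $p=p_g$ and $\ell=\ell_g$, every $x\in\Lambda_g$ satisfies
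$$x\ge1+\tfrac78s(p-1),\qquad x-(p+\ell-1)\ge\big(\tfrac78s-\tfrac32\big)(p-1)\ge\tfrac18s(p-1). \tag{5}$$
So $\Lambda_g$ is a zone with travel time $p_g$.

We use only trips whose items all lie in $\{1,\dots,n\}$. The other trips involve only the first and last $O(k)$ items, whose expected total payoff is $o(n)$. If zone $g$ has $N_g$ usable trips, then $N_g\ell_g\ge n-O(k)$. Their values all have the same distribution, that of a variable $Y_g$.

*Step 1: the offline schedule uses few trips.* Call a trip *touched* if the optimal schedule is in its zone at some time of its slot. Since $\ell-1\le(p-1)/2$, inequality (5) shows that the schedule then stays in $(\frac38s(p-1),\frac32sp]$ throughout the slot. The numbers $p_g$ grow geometrically, so each location lies in this range for $O(1)$ zones. Hence the touched slots have total length $O(n+k)$.

Let $q_g$ be the expected fraction of the trips of zone $g$ that are touched. For large $n$ it follows that
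$$\sum_gq_g=O(1). \tag{6}$$
Let $\xi_g(y)$ be the average, over the trips of zone $g$, of the conditional probability of being touched given that the trip has value $y$. Then $\mathbb E\,\xi_g(Y_g)=q_g$. By Observation 2(c),
$$Q:=\sum_gN_g\,\mathbb E\big[Y_g\,\xi_g(Y_g)\big]\ \ge\ \mathbb E[OPT]-n\,\mathbb E[v(0)]-o(n). \tag{7}$$

*Step 2: a planner who sees every arrival.* Let $\varepsilon>0$ be a small absolute constant. At the departure time of a trip of zone $g$, the planner knows its value $Y$. It *proposes* the trip with probability $\varepsilon\xi_g(Y)$, using independent randomness. The *rivals* of a trip are the other trips whose spans contain its departure time. A proposed trip is *accepted* if none of its rivals is proposed. This is an online rule, and accepted trips have disjoint spans.

A trip has at most five rivals in each zone. By (5), at any time $\tau$ in the span of a trip with travel time $p$, each of its items $i$ satisfies
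$$s(p-1)/8\le\tau-i\le sp-p+5\ell\le3sp .$$
A rival that shares an item with this trip must therefore have travel time between $p/25$ and $25p$. There are $O(1)$ such rivals, and each is proposed with conditional probability at most $\varepsilon$.

The proposal of any other rival is independent of the trip's value and proposal. The probabilities of these proposals sum to at most $5\varepsilon\sum_gq_g$. By (6), we can fix $\varepsilon$ so that a proposed trip is accepted with probability at least $1/2$, conditionally on its value. The accepted trips then have expected total value at least $\varepsilon Q/2$.

*Step 3: a processor that sees one location.* The processor runs the planner on a *record* of the stream. It has an independent fair coin for each trip. It makes an accepted trip if that coin shows heads, taking the path that is best for the record, and otherwise it waits at $L_0$.

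Consider an item that arrives during the span of a trip being made, strictly after the departure time. The processor enters a fresh sample from the distribution in its place in the record. Every other item is processed at $L_0$ and recorded correctly.

Whether item $i$ is replaced depends only on the earlier record, the planner's randomness and the coins. Conditionally on these, the $i$-th entry of the record has the distribution of $v$ in either case. So the record is an iid stream, independent of the planner's randomness and of the coins.

Condition on the record and on the planner's randomness, which together fix the accepted trips. Each accepted trip is made with probability $1/2$. Any one of its items can be replaced because of at most one accepted trip, and that trip is an earlier one. So each payoff on the planned path is really earned with probability at least $1/4$. This gives $\mathbb E[ALG]\ge\varepsilon Q/8$.

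Naive earns $n\,\mathbb E[v(0)]$. By (7), the better of the two algorithms has a constant asymptotic ratio. ∎

**Remark.** Georgiou et al. [9] also ask whether it helps to know the items that the processor skips. Suppose that on processing item $i$, the processor is told the profiles of all items up to $i$. The impossibility proofs of Theorems 1, 2 and 3(a) apply unchanged. So this information does not alter any entry of the table.

## 5 Open Problems

The hard random instances use payoffs that depend on the location. Our algorithms apply to location-independent payoffs as well, but we have not determined the optimal ratios for that class of random streams. We have also not treated random permutations, or the single jump model of [9].

For $s=1$, the algorithm for independent streams relies on the full distributions. Does one sample of each profile suffice for ratio $\Omega(1/\log k)$? It would also be interesting to find the leading constants, and to describe the transition between the two rows of the table for a processor whose average speed is only slightly above that of the stream.

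## Appendix A: Proof Omitted from Section 2.4

*Proof (of Lemma 1).* For $0\le y\le1$ we have $e^y\le1+2y$. So a random variable $X$ with values in $[0,b]$ satisfies $\mathbb E\,e^{X/b}\le e^{2\,\mathbb E X/b}$. By independence, $\mathbb E\,e^{(S_j-2\,\mathbb E S_j)/b}\le1$ for each $j$. Jensen's inequality now gives
$$\mathbb E\max_j\frac{S_j-2\,\mathbb E S_j}b\le\ln\sum_{j=1}^K\mathbb E\,e^{(S_j-2\,\mathbb E S_j)/b}\le\ln K.\qquad∎$$

## Appendix B: Proof Omitted from Section 4.1

*Proof (of Lemma 3).* For $0\le j\le L+2$, cut $\{1,\dots,T\}$ into consecutive blocks of $M^j$ steps. Let $\varphi_j(t)$ be the average of the increments $x_\tau-x_{\tau-1}$ over the block containing $t$. The vectors $\varphi_j\in\mathbb R^T$ are the orthogonal projections of $\varphi_0$ onto nested subspaces. Their successive differences are therefore orthogonal, and
$$\sum_{j=0}^{L+1}\|\varphi_j-\varphi_{j+1}\|^2\le\|\varphi_0\|^2\le T .$$

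Consider a bent window at level $l$, with $d=M^l$. The deviation of $x_t$ from the linear function exceeds $2d$ in absolute value somewhere, and it changes by at most $2$ per step. So it exceeds $d$ in absolute value at some multiple of $d$. At such a time, the deviation equals the partial sum of $\varphi_l-\varphi_{l+2}$ from the start of the window.

By the Cauchy–Schwarz inequality, the sum of $(\varphi_l-\varphi_{l+2})^2$ over the window is at least $d^2/(dM^2)$. This is $M^{-4}$ times the length of the window. Hence
$$T_l\le M^4\|\varphi_l-\varphi_{l+2}\|^2=M^4\big(\|\varphi_l-\varphi_{l+1}\|^2+\|\varphi_{l+1}-\varphi_{l+2}\|^2\big).$$
Summing over $l$ gives $\sum_lT_l\le2M^4T$. ∎
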